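# On stability of the time-varying Kalman filter with singular and correlated noise: exact conditions, rates, and robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rawlings, Quah, and Müller recently characterized asymptotic stability of the time-varying Kalman filter for a discrete, linear time invariant system whose measurement noise is nonsingular and independent of the process noise. This paper removes both restrictions. For arbitrary semidefinite covariances, some sequence of optimal gains is asymptotically stable if and only if the system is detectable and the prior covers the unstabilizable part of the zero dynamics. Under these conditions we construct such a sequence, which is the usual filter whenever the innovation covariances are invertible. For this filter, bounded modeled noise produces bounded error. The worst-case nominal error decays exponentially if no invariant zero lies on the unit circle, and exactly like $1/k$ otherwise. In the latter case we find the order of every slowly decaying singular value of the error transition matrix, and determine exactly which envelopes of unmodeled disturbances the filter tolerates.

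## I. Introduction, Motivation, and Literature Review

The Kalman filter is exponentially stable under uniform detectability and stabilizability (Anderson and Moore, 1981). For unstabilizable systems, Chan, Goodwin, and Sin (1984), de Souza, Gevers, and Goodwin (1986), and Callier and Winkin (1995) studied convergence of the covariance. Less is known about the error. Ni and Zhang (2016) and Zhang (2017) proved stability for uniformly observable systems without process noise, the former with exponential or polynomial rates in special cases. Costa and Astolfi (2010) gave tests that exclude divergence under incorrect noise statistics. Nguyen and Park (2026) obtained exponential rates for non-Gaussian priors and nondegenerate process noise.

The closest work is Rawlings, Quah, and Müller (2026). For independent noises and positive definite measurement covariance, they proved that the filter is asymptotically stable exactly when the system is detectable and the prior covariance annihilates no unstable, uncontrollable direction. Their theorem gives no rate, and they showed by example that a vanishing disturbance can make the error diverge. We ask what replaces their condition for general noise, how fast the error decays, and which disturbances it withstands.

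Let
$$x^+=Ax+Bw,\qquad y=Cx+Dw \tag{1}$$
with $x\in\mathbb R^n$, $x(0)\sim N(\bar x_0,\Sigma_0)$, and white noise $w(k)\sim N(0,I)$ independent of $x(0)$. The real matrices $A,B,C,D$ and $\Sigma_0\ge0$ are arbitrary, so every joint covariance of process and measurement noise is allowed. For $X\ge0$ put $S(X)=CXC'+DD'$ and
$$\operatorname{Ric}(X)=AXA'+BB'-(AXC'+BD')S(X)^\dagger(CXA'+DB'). \tag{2}$$
The prediction error covariance is $\Sigma(k)=\operatorname{Ric}^k(\Sigma_0)$, and the innovation covariance is $S_k=S(\Sigma(k))$. A gain $L$ is *optimal for $X$* if $LS(X)=AXC'+BD'$. A *Kalman filter* is a recursion
$$\hat x(k+1)=A\hat x(k)+L(k)\big(y(k)-C\hat x(k)\big),\qquad \hat x(0)=\bar x_0, \tag{3}$$
with $L(k)$ optimal for $\Sigma(k)$. It is unique if every $S_k$ is invertible, in particular if $DD'>0$.

If an unmodeled disturbance $p$ is added to the state equation, the error $e=x-\hat x$ obeys
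$$e(k+1)=(A-L(k)C)e(k)+(B-L(k)D)w(k)+p(k). \tag{4}$$
Write $M(k,j)=(A-L(k-1)C)\cdots(A-L(j)C)$, with $M(k,k)=I$, and $M(k)=M(k,0)$. The filter is *asymptotically stable* if $M(k)\to0$. By linearity this is equivalent to the $\mathcal{KL}$ definition in Rawlings et al. (2026).

Call $z\rightsquigarrow z^+$ a *hidden step* if, for some input $\omega$,
$$z^+=Az+B\omega,\qquad 0=Cz+D\omega. \tag{5}$$
A *hidden trajectory* is a chain of hidden steps. Let $\mathcal V$ be the subspace of states that start an infinite hidden trajectory. Let $\mathcal V_s\subseteq\mathcal V$ consist of those that start an exponentially decaying one.

Choose a linear map $A_{\mathcal V}$ on $\mathcal V$ with $z\rightsquigarrow A_{\mathcal V}z$. The hidden steps inside $\mathcal V$ form the *zero dynamics* $z^+=A_{\mathcal V}z+g$, $g\in\mathcal V\cap B\ker D$, whose stabilizable subspace is $\mathcal V_s$. The stabilizability canonical form gives a map $A_2$ on $\mathcal V/\mathcal V_s$, with all eigenvalues of modulus at least one, such that the equivalence classes satisfy
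$$[z^+]=A_2[z]\qquad\text{whenever } z\rightsquigarrow z^+\in\mathcal V. \tag{6}$$
These eigenvalues are the invariant zeros of (1) on or outside the unit circle. Let $m_1,\dots,m_q$ be the sizes of the complex Jordan blocks of $A_2$ on the unit circle. Set $n_c=\sum_i m_i$ and $m=\max_i m_i$, with $m=0$ if there are none.

With $\mathcal R$ denoting range, our conditions are as follows.

- **C1:** $(A,C)$ is detectable.
- **C2:** $\mathcal V\subseteq\mathcal V_s+\mathcal R(\Sigma_0)$.

Throughout, $c\ge1$ and $\rho\in(0,1)$ are constants that depend only on the system and $\Sigma_0$. They may change from line to line.

**Proposition 1 (Stability for arbitrary covariances).** *The following are equivalent.*

*(a) Some Kalman filter is asymptotically stable.*

*(b) C1 and C2 hold.*

*(c) Some Kalman filter satisfies, for $p=0$, every $e(0)$, every sequence $w$, and all $k\ge1$,*
$$|e(k)|\le\frac ck|e(0)|+c\sum_{j=0}^{k-1}\Big(\rho^{k-j}+\frac1k\Big)|w(j)|. \tag{7}$$

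*Under C1 and C2, the bound (7) holds for the gains*
$$L(k)=(A\Sigma(k)C'+BD')S_k^\dagger+K(I-S_kS_k^\dagger), \tag{8}$$
*where $K$ is the constant matrix of Lemma 6, which does not depend on $\Sigma_0$.*

By (7), bounded noise gives bounded error, and vanishing noise gives vanishing error. Below, *exact order* means that the ratio lies between two positive constants for all large $k$.

**Proposition 2 (Exact rates and robustness).** *Assume C1 and C2, and use the gains (8).*

1. *If $m=0$, then $|M(k,j)|\le c\rho^{k-j}$ for all $k\ge j\ge0$.*
2. *If $m\ge1$, the $n_c$ largest singular values of $M(k)$ have, after sorting, the exact orders*
$$k^{-1},k^{-3},\dots,k^{-(2m_i-1)},\qquad i=1,\dots,q,$$
*and the others decay exponentially. In particular, $|M(k)|$ has exact order $1/k$. The lower bounds hold for every Kalman filter.*
3. *If $m\ge1$, then*
$$|M(k,j)|\le c\Big(\rho^{k-j}+\frac{j^m}{k}\Big)\ \ (1\le j\le k),\qquad |M(k,j)|\ge\frac{j^m}{ck}\ \ (j\ge c,\ k\ge cj). \tag{9}$$
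4. *Let $m\ge1$ and $w=0$, and let $\phi$ be a nonnegative sequence. The error tends to zero for every $e(0)$ and every $p$ with $|p(k)|\le\phi(k)$ if and only if*
$$\bar\phi(k):=\frac1k\sum_{j=0}^{k-1}(j+1)^m\phi(j)\to0.$$
*The error is bounded for every such $e(0)$ and $p$ if and only if $\bar\phi$ is bounded.*

The setting of Rawlings et al. (2026) is $B=[GQ^{1/2}\ \ 0]$ and $D=[0\ \ R^{1/2}]$ with $Q,R>0$. There $\mathcal V=\mathbb R^n$, $\mathcal V_s$ is the stabilizable subspace of $(A,G)$, and $A_2$ is their unstabilizable block. Taking orthogonal complements turns our C2 into theirs, so their theorem is a special case of (a)$\Leftrightarrow$(b). To our knowledge, (7) and items 2–4 are new even in that setting.

The two propositions also show that an exponentially stable Kalman filter exists if and only if C1 and C2 hold and $m=0$. Rawlings et al. announced the sufficiency of these conditions in their setting, deferring the proof.

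## II. Discussion of analysis tools

**Remark 3 (Singular noise).** If $DD'>0$, a standard output injection decorrelates the noises and reduces (a)$\Leftrightarrow$(b) to the known theorem. If $DD'$ is singular, the smoothing problem can be infeasible for noise-free data, leaving no finite cost from which to build a $Q$-function. We therefore use optimization for necessity only. Sufficiency and rates come from comparison with a steady-state filter.

### A. Optimization problems

For a subspace $\mathcal X$, let $\Gamma(\mathcal X)$ be the set of states reached from $\mathcal X$ in one hidden step. The subspaces $\Gamma^k(0)$ increase and are constant for $k\ge n$. Define
$$\mathcal S=\Gamma^n(0),\qquad \mathcal U=\mathcal V+\mathcal S,\qquad \mathcal Y=C\mathcal S+\mathcal R(D).$$
The spaces $\mathcal V$ and $\mathcal S$ are the weakly unobservable and strongly reachable subspaces of geometric control (Trentelman, Stoorvogel, and Hautus, 2001). Such subspaces have long been used for singular Riccati equations (Gevers and Kailath, 1973; Silverman, 1976).

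**Lemma 4 (Ranges).**

1. *A state that starts $n$ consecutive hidden steps lies in $\mathcal V$.*
2. *$\Gamma(\mathcal U)\subseteq\mathcal U$, $\Gamma^n(\mathbb R^n)\subseteq\mathcal U$, and $C\mathcal U\subseteq\mathcal Y$.*
3. *For $k\ge n$, $\mathcal S\subseteq\mathcal R(\Sigma(k))\subseteq\mathcal U$ and $\mathcal R(S_k)=\mathcal Y$. Moreover, $\sup_k|S_k^\dagger|<\infty$.*
4. *If $\Sigma_0$ satisfies C2, so does every $\Sigma(k)$.*

*Proof.* 1. The subspaces of states that start $j$ hidden steps decrease with $j$, and remain constant once two consecutive ones agree. Hence every state in the $n$th subspace has a hidden step into that same subspace.

2. Let $v+s\rightsquigarrow z^+$ with $v\in\mathcal V$ and $s\in\mathcal S$, and choose $v\rightsquigarrow v^+\in\mathcal V$. Subtracting gives $z^+-v^+\in\Gamma(\mathcal S)=\mathcal S$, so $z^+\in\mathcal U$.

   A hidden trajectory of $n$ steps starts in $\mathcal V$. Subtracting an infinite one with the same initial state shows that it ends in $\mathcal V+\Gamma^n(0)=\mathcal U$. The last inclusion follows from $C\mathcal V\subseteq\mathcal R(D)$.

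3. By Fact 1 of Section VI, $\mathcal R(\Sigma(k))=\Gamma^k(\mathcal R(\Sigma_0))$, which lies between $\mathcal S$ and $\mathcal U$ for $k\ge n$. Thus $\mathcal R(S_k)=C\mathcal R(\Sigma(k))+\mathcal R(D)=\mathcal Y$. Monotonicity gives $S_k\ge S(\operatorname{Ric}^n(0))$ for $k\ge n$. Both matrices have range $\mathcal Y$, so $S_k^\dagger$ is bounded.

4. Let $x\in\mathcal V$. By C2 there is $z\in\mathcal V\cap\mathcal R(\Sigma_0)$ with $[z]=A_2^{-1}[x]$. Choose $z\rightsquigarrow z^+\in\mathcal V$. Then $z^+\in\mathcal R(\Sigma(1))$, and $x-z^+\in\mathcal V_s$ by (6). Induction finishes the proof. ∎

For noise-free data, the smoothing problem in error coordinates is
$$\mathbb P_T:\qquad V_T^0=\min_{a,\omega}\ |a|^2+\sum_{j=0}^{T-1}|\omega(j)|^2,$$
subject to $z(0)=e(0)+\Sigma_0^{1/2}a$ and (5) for $0\le j<T$.

**Lemma 5 (Value function).** *If $e(0)\in\mathcal V$, then $\mathbb P_T$ is feasible. For every Kalman filter, the nominal error $e(k)=M(k)e(0)$ then satisfies*
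$$V_T^0=\sum_{k=0}^{T-1}e(k)'C'S_k^\dagger Ce(k).$$

*Proof.* Feasibility holds with $a=0$. Given any $\zeta=(a,\omega)$, run (1) from $z(0)$ with input $\omega$, and feed its output to the filter started at zero. The stacked innovations have the form $\epsilon+\mathcal J\zeta$, where $\epsilon=(Ce(k))_{k<T}$. They are a block unit triangular transform of the outputs, so the constraints say $\mathcal J\zeta=-\epsilon$.

For $\zeta\sim N(0,I)$, the blocks of $\mathcal J\zeta$ are the usual uncorrelated innovations. Hence $\mathcal J\mathcal J'=\operatorname{diag}(S_0,\dots,S_{T-1})$, and the minimum is $\epsilon'(\mathcal J\mathcal J')^\dagger\epsilon$. ∎

### B. Linear systems

The next two lemmas are proved in Section VI. The first constructs the strong solution of the algebraic Riccati equation. Using the undetermined part of the gain for pole placement is a known device for that equation; see Ferrante and Ntogramatzidis (2013).

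**Lemma 6 (Steady-state filter).** *Under C1 there are $P=\operatorname{Ric}(P)\ge0$ and a gain $K$, optimal for $P$, such that $F=A-KC$ has spectral radius at most one and the following hold. Let $B_K=B-KD$, and let $\mathcal X_s$ and $\mathcal X_c$ be the spectral subspaces of $F$ inside and on the unit circle.*

1. *$\mathcal X_c\subseteq\mathcal U$, $\mathcal R(P)\subseteq\mathcal U$, and $\mathcal R(S(P))=\mathcal Y$.*
2. *$\mathcal R(P)\subseteq\mathcal X_s$ and $\mathcal R(B_K)\subseteq\mathcal X_s$.*
3. *The Jordan blocks of $F$ on $\mathcal X_c$ have sizes $m_1,\dots,m_q$.*

By Fact 1,
$$P=FPF'+B_KB_K',\qquad FPC'+B_KD'=0. \tag{10}$$
A change of state coordinates affects only the constants in our results. Whenever C1 holds, we therefore take $F=\operatorname{diag}(F_s,F_c)$ and partition $I=[E_s\ \ E_c]$ accordingly. Put
$$S=S(P),\qquad J=C'S^\dagger C,\qquad W(k)=\sum_{j=0}^{k-1}F'^jJF^j,\qquad W_c(k)=E_c'W(k)E_c.$$
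Powers of $F_s$ decay exponentially, and powers of $F_c$ grow at most polynomially. Thus $W(k)E_s$ converges, and by symmetry $W(k)E_c=E_cW_c(k)+O(1)$.

**Lemma 7 (Unit-circle Gramian).** *Assume C1 and $m\ge1$. For large $k$, $W_c(k)$ is invertible and the following hold.*

1. *$|F_c^iW_c(k)^{-1}F_c'^j|\le c/k$ for $0\le i,j\le k$.*
2. *$|F_c^iW_c(k)^{-1}W_c(j)F_c^{-j}|\le cj^m/k$ for $0\le i\le k$ and $1\le j\le k$. If $i=k$, $j\ge c$, and $k\ge cj$, this norm is at least $j^m/(ck)$.*
3. *The singular values of $F_c^kW_c(k)^{-1}$ have the exact orders listed in Proposition 2.2.*

## III. Unstabilizable zero dynamics and error estimates

Assume C1 until the proof of Proposition 1. Write $\Delta(k)=\Sigma(k)-P$ and $\Delta=\Delta(0)$. Apply the equality in (17) to $\Sigma(k)$ with $\tilde L=K$, and its transpose to $P$ with $\tilde L=L(k)$. Subtracting gives $\Delta(k+1)=(A-L(k)C)\Delta(k)F'$. Hence, for every Kalman filter,
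$$\Delta(k)=M(k)\Delta F'^k. \tag{11}$$

Call $\Sigma_0$ *settled* if it equals $\operatorname{Ric}^n(X)$ for some $X\ge0$. Lemma 4.3 then holds from $k=0$. Any covariance becomes settled after $n$ steps, so we treat this case first, using the gains (8).

Optimality of the two gains gives $(L(j)-K)S=(A-L(j)C)\Delta(j)C'$. By (8), $L(j)-K$ vanishes on $\mathcal Y^\perp=\ker S$, so
$$L(j)-K=(A-L(j)C)\Delta(j)C'S^\dagger.$$
With $\Psi(k,j)=M(k)\Delta F'^j$, (11) yields, for $j<k$,
$$M(k,j+1)(L(j)-K)=\Psi(k,j)C'S^\dagger. \tag{12}$$
Therefore $M(k,j)=M(k,j+1)F-\Psi(k,j)J$. Iterating backward from $j=k$ and forward from $j=0$ gives
$$M(k,j)=F^{k-j}-\sum_{i=j}^{k-1}\Psi(k,i)JF^{i-j}, \tag{13}$$
$$M(k,j)F^j=M(k)\big(I+\Delta W(j)\big). \tag{14}$$
For invertible innovation covariances, comparison identities of this kind are classical (Kailath, Sayed, and Hassibi, 2000, Ch. 14). Since $\Delta$ can be indefinite, the difficulty is to control the inverse of $I+\Delta W(k)$. This is where C2 enters.

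**Proposition 8 (Nonsingular limit).** *Assume C1 and C2, and let $\Sigma_0$ be settled. Then*
$$Z_k=(I+\Delta W(k))\operatorname{diag}\big(I,W_c(k)^{-1}\big)$$
*converges to a nonsingular matrix $Z$ with $ZE_c=\Delta E_c$. For the gains (8) and large $k$,*
$$M(k)=\operatorname{diag}\big(F_s^k,\ F_c^kW_c(k)^{-1}\big)Z_k^{-1}. \tag{15}$$
*If $m=0$, the blocks with index $c$ are absent.*

*Proof.* Since $W_c(k)^{-1}\to0$, the limit exists and
$$Z\begin{bmatrix}a\\ b\end{bmatrix}=E_sa+\Delta\eta,\qquad \eta=E_cb+\sum_{i\ge0}F'^iJF^iE_sa.$$
Suppose $E_sa+\Delta\eta=0$. Define
$$\nu_j=S^\dagger CF^jE_sa,\qquad \eta_j=E_c(F_c')^{-j}b+\sum_{i\ge0}F'^iC'\nu_{j+i},\qquad g_j=B_K'\eta_{j+1}+D'\nu_j.$$
Then $\eta_0=\eta$ and $\eta_j=F'\eta_{j+1}+C'\nu_j$. The sequence $\eta_j$ grows at most polynomially, and $\eta_j'P\eta_j\to0$ because $PE_c=0$. By (10),
$$\eta_j'P\eta_j+|g_j|^2=\eta_{j+1}'P\eta_{j+1}+\nu_j'S\nu_j.$$
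Sum over $j\ge0$ and use $\sum_j\nu_j'S\nu_j=\eta'E_sa=-\eta'\Delta\eta$. The result is
$$\eta'\Sigma_0\eta+\sum_{j\ge0}|g_j|^2=0.$$
Thus $\eta\perp\mathcal R(\Sigma_0)$, and every $g_j$ is zero. Along any hidden trajectory,
$$\eta_{j+1}'z(j+1)=\eta_{j+1}'\big(Fz(j)+B_K\omega(j)\big)+\nu_j'\big(Cz(j)+D\omega(j)\big)=\eta_j'z(j).$$
If $z$ decays exponentially, this constant is zero. Hence $\eta\perp\mathcal V_s$.

Now C2 and $\mathcal S\subseteq\mathcal R(\Sigma_0)$ give $\eta\perp\mathcal U$. By Lemma 6.1, $P\eta=0$, so $E_sa=-\Delta\eta=0$. Then $\eta=E_cb\in\mathcal X_c\subseteq\mathcal U$, which forces $b=0$. So $Z$ is nonsingular, and (15) follows from (14) with $j=k$. ∎

Let $\Xi(k,j)=M(k,j+1)(B-L(j)D)$, the coefficient of $w(j)$ in $e(k)$.

**Proposition 9 (Estimates for a settled prior).** *Assume C1 and C2, let $\Sigma_0$ be settled, and use the gains (8). Then items 1 and 3 of Proposition 2 hold, and*
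$$|M(k)|\le c/k,\qquad |\Xi(k,j)|\le c(\rho^{k-j}+1/k),\qquad 0\le j<k.$$

*Proof.* Finitely many values of $k$ can be absorbed in $c$, so let $k$ be large. By (12),
$$\Xi(k,j)=M(k,j+1)B_K-\Psi(k,j)C'S^\dagger D.$$

If $m=0$, then (15) gives $|M(k)|\le c\rho^k$, so $|\Psi(k,i)|\le c\rho^{k+i}$. By (13), $|M(k,j)|\le c\rho^{k-j}$, and the same bound follows for $\Xi(k,j)$.

Let $m\ge1$. Lemma 7.1 and (15) give $|M(k)|\le c/k$. Multiplying (14) by $E_c$ gives, uniformly in $j\le k$,
$$M(k,j)E_cF_c^j=M(k)\Delta E_cW_c(j)+O(1/k). \tag{16}$$
At $j=k$ this reads
$$M(k)\Delta E_c=\big(E_cF_c^k+O(1/k)\big)W_c(k)^{-1}.$$
Lemma 7.1 now gives $|\Psi(k,j)E_c|\le c/k$ for $j\le k$. Also $\Psi(k,j)E_s=M(k)\Delta E_sF_s^j=O(1/k)$, so $|\Psi(k,j)|\le c/k$. It follows from (13) that
$$|M(k,j)E_s|\le c(\rho^{k-j}+1/k).$$
Since $\mathcal R(B_K)\subseteq\mathcal X_s$, this proves the bound on $\Xi$.

Finally, substitute the expression for $M(k)\Delta E_c$ into (16). Using $|F_c^{-j}|\le cj^{m-1}$ and Lemma 7.2 with $i=0$, we obtain, for $1\le j\le k$,
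$$M(k,j)E_c=E_cF_c^kW_c(k)^{-1}W_c(j)F_c^{-j}+O(j^{m-1}/k).$$
Lemma 7.2 with $i=k$, together with the bound on $M(k,j)E_s$, gives both inequalities in (9). ∎

**Proof of Proposition 1.** Taking $w=0$ shows that (c) implies (a).

*(b) implies (c).* From time $n$ on, (8) is the filter for the settled prior $\Sigma(n)$, which satisfies C2 by Lemma 4.4. Proposition 9 therefore applies to $\tilde M(k,j)=M(k+n,j+n)$. For $j\le n<k$ we have $M(k,j)=M(k,n)M(n,j)$, and there are only finitely many factors $M(n,j)$ and gains $L(j)$. Shifting time by $n$ changes only the constants. Hence all conclusions of Proposition 9 hold for $\Sigma_0$. Substituting them into
$$e(k)=M(k)e(0)+\sum_{j<k}\Xi(k,j)w(j)$$
gives (7).

*(a) implies (b).* If $Av=\mu v$ and $Cv=0$, then $M(k)v=\mu^kv$. So C1 is necessary.

For C2 we adapt the linear cost growth argument of Rawlings et al. (2026). Suppose some $e(0)\in\mathcal V$ has distance $\delta>0$ from $\mathcal V_s+\mathcal R(\Sigma_0)$. Let $z$ be the optimal trajectory of $\mathbb P_T$, with $T>n$. In the quotient norm, $|[z(0)]|\ge\delta$. By Lemma 4.1 and (6), $z(j)\in\mathcal V$ and $[z(j)]=A_2^j[z(0)]$ for $j\le T-n$. Fact 2 gives
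$$\sum_{j=0}^{T}|z(j)|^2\ge(T-n)\delta^2/c.$$

Choose $L_*$ with $A-L_*C$ Schur stable. Hidden steps satisfy $z^+=(A-L_*C)z+(B-L_*D)\omega$. Thus the same sum is at most $c(|e(0)|^2+V_T^0)$, and $\liminf_T V_T^0/T>0$.

By Lemmas 5 and 4.3, $V_T^0\le c\sum_{k<T}|M(k)e(0)|^2$ for every Kalman filter. Therefore $M(k)e(0)\not\to0$, contradicting (a). ∎

**Proof of Proposition 2.** Items 1 and 3 were obtained in the proof that (b) implies (c).

*Item 2.* Let $\tilde M(k)=M(k+n,n)$, and let $Z_k$ belong to the prior $\Sigma(n)$. Since $M(k+n)=\tilde M(k)M(n)$, (15) and Lemma 7.3 give all the upper bounds.

Now let $M^\circ(k)$ be the transition matrix of any Kalman filter. Expressing $\Delta(k+n)E_c$ in two ways by (11), and cancelling $F_c'^k$, gives
$$M^\circ(k+n)\Delta E_cF_c'^n=\tilde M(k)\Delta(n)E_c.$$
By Proposition 8, $Z_k^{-1}\Delta(n)E_c\to E_c$. Hence (15) yields
$$E_c'M^\circ(k+n)\Delta E_cF_c'^n=F_c^kW_c(k)^{-1}(I+o(1)).$$
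Multiplication by fixed matrices increases each singular value by at most a constant factor. Lemma 7.3 therefore gives the lower bounds.

*Item 4.* We have $e(k)=M(k)e(0)+\sum_{j<k}M(k,j+1)p(j)$, and the first term tends to zero. Put $\tau(k)=\sum_{j<k}|M(k,j+1)|\phi(j)$. Write $p(j)=\phi(j)u(j)$ with $|u(j)|\le1$, and apply Fact 3 coordinatewise. It shows that all admissible errors are bounded, or all tend to zero, exactly when $\tau$ has the same property.

Since $\phi(j)\le\bar\phi(j+1)$, the upper bound in (9) gives
$$\tau(k)\le c\bar\phi(k)+c\sum_{j<k}\rho^{k-j}\bar\phi(j+1).$$
For a fixed, sufficiently large integer $h$, the lower bound in (9) gives $\tau(hk)\ge\bar\phi(k)/(ch)-O(1/k)$. So $\tau$ is bounded, or tends to zero, exactly when $\bar\phi$ does. ∎

## IV. Examples

### Example 1: Zeros determine stability

Let $A=0$, $B=D=1$, and $C=-1$, so that $y(k)=w(k)-w(k-1)$ for $k\ge1$. The system is stable and controllable. Its hidden steps are $z^+=z$, however, so $m=1$ and C2 requires $\Sigma_0>0$. Direct calculation gives $\Sigma(k)=\Sigma_0/(1+k\Sigma_0)$ and $M(k)=1/(1+k\Sigma_0)$, as the propositions predict.

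### Example 2: The pseudoinverse gain can fail

Let $A=2$, $C=1$, $B=D=0$, and $\Sigma_0=0$. Then $\mathcal V=0$, so C1 and C2 hold. Every gain is optimal. The pseudoinverse formula alone gives $L(k)=0$ and $M(k)=2^k$, whereas (8) gives $L(k)=K=2$ and $M(k)=0$ for $k\ge1$. Thus "some" cannot be replaced by "every" in Proposition 1.

### Example 3: A summable disturbance can cause divergence

Let $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $C=[1\ \ 0]$, $B=0$, $D=1$, and $\Sigma_0=I$. The filter is unique and $m=2$. The singular values of $M(k)$ have exact orders $k^{-1}$ and $k^{-3}$, and bounded measurement noise gives bounded error. By Proposition 2.4, the envelope $\phi(k)=(k+1)^{-\gamma}$ guarantees convergence exactly when $\gamma>2$, and boundedness exactly when $\gamma\ge2$. Taking $\gamma=3/2$ shows that some absolutely summable $p$ makes the error unbounded.

## V. Conclusions

For a linear time invariant system with arbitrary noise covariances, C1 and C2 decide whether an asymptotically stable Kalman filter exists. When they hold, the filter (8) is also robust to noise entering through the modeled channels. The Jordan blocks of the unit-circle zeros determine the remaining behavior. The error system is exponentially stable exactly when $m=0$, and its transition matrices are uniformly bounded exactly when $m\le1$. For $m\ge1$, the worst-case nominal error has order $1/k$, and the critical size of an unmodeled disturbance is $k^{-m}$.

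## VI. Proofs

We use three known facts.

**Fact 1.** If $L$ is optimal for $X\ge0$, then for every $\tilde L$,
$$\begin{aligned}\operatorname{Ric}(X)&=(A-LC)X(A-\tilde LC)'+(B-LD)(B-\tilde LD)'\\ &\le(A-\tilde LC)X(A-\tilde LC)'+(B-\tilde LD)(B-\tilde LD)'.\end{aligned} \tag{17}$$
In particular, $\operatorname{Ric}$ is monotone. Also, $\mathcal R(\operatorname{Ric}(X))=\Gamma(\mathcal R(X))$.

To verify this, put $U=[AX^{1/2}\ \ B]$ and $Y=[CX^{1/2}\ \ D]$, and let $\Pi_0$ be the orthogonal projector onto $\ker Y$. Then
$$\operatorname{Ric}(X)=U\Pi_0U'=(U-\tilde LY)\Pi_0(U-\tilde LY)',$$
and this matrix has range $U\ker Y$. Optimality means $(U-LY)Y'=0$, or equivalently $U-LY=U\Pi_0$, which gives (17). The choice $L=UY^\dagger$ is always optimal.

**Fact 2** (Rawlings et al., 2026, Section VI, item 7). If all eigenvalues of a square matrix $T$ have modulus at least one, there is $c_T>0$ such that
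$$\sum_{j=0}^{k-1}|T^jv|^2\ge c_Tk|v|^2\qquad\text{for all } v \text{ and } k\ge1. \tag{18}$$
This also follows from the computation (20) with $J_c=I$ on the unit-circle part of $T$, and from boundedness of negative powers on the rest.

**Fact 3.** An infinite scalar matrix with finitely supported rows maps every bounded sequence to a bounded sequence if and only if the $\ell^1$ norms of its rows are bounded. It maps every bounded sequence to a null sequence if and only if these norms tend to zero. These are the uniform boundedness principle and Schur's theorem that weakly null sequences in $\ell^1$ converge in norm.

**Proof of Lemma 6.**

*A maximal fixed point.* Choose $L_*$ with $A-L_*C$ Schur stable. Let $X_*\ge0$ be the fixed point of
$$\mathcal L(X)=(A-L_*C)X(A-L_*C)'+(B-L_*D)(B-L_*D)'.$$
By (17), $\operatorname{Ric}(X_*)\le X_*$. Hence $X_k=\operatorname{Ric}^k(X_*)$ decreases to some $P\ge0$, and monotonicity gives $\operatorname{Ric}(P)\le P$. Let $K_0$ be optimal for $P$. Apply the inequality in (17) to $X_k$ with $\tilde L=K_0$, and let $k\to\infty$. This gives $P\le\operatorname{Ric}(P)$, so $P$ is a fixed point.

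If $0\le X\le\operatorname{Ric}(X)$, then $X\le\mathcal L^k(X)\to X_*$. Therefore $X\le\operatorname{Ric}^k(X)\le X_k$, and so $X\le P$. We refer to this as maximality. Lemma 4.3 with prior $P$ gives $\mathcal R(P)\subseteq\mathcal U$ and $\mathcal R(S)=\mathcal Y$.

*Choice of the gain.* Put $F_0=A-K_0C$, and let $\Pi$ be the orthogonal projector onto $\mathcal Y^\perp$. If $Cx\in\mathcal Y$, write $Cx=Su$. The input $-D'u$ gives the hidden step
$$x-PC'u\rightsquigarrow F_0x. \tag{19}$$
By Lemma 4.2, $F_0\mathcal U\subseteq\mathcal U$ and $\Pi C\mathcal U=0$. Thus $(F_0,\Pi C)$ induces a pair on $\mathbb R^n/\mathcal U$.

Suppose $\Pi CF_0^jx=0$ for all $j\ge0$. Since $\mathcal R(P)=\Gamma^j(\mathcal R(P))$, induction with (19) gives $F_0^jx\in\Gamma^j(\mathbb R^n)$. Hence $F_0^nx\in\mathcal U$, so the unobservable part of the induced pair is nilpotent.

By pole placement, there is $K_1$ such that $F=F_0-K_1\Pi C$ is nilpotent on $\mathbb R^n/\mathcal U$. The gain $K=K_0+K_1\Pi$ is optimal for $P$, and $F=F_0$ on $\mathcal U$. All generalized eigenvectors of $F$ for nonzero eigenvalues lie in the complexification of $\mathcal U$. This proves item 1.

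*Spectral radius.* Suppose $Fv=\mu v$ with $v\ne0$ and $|\mu|>1$. Put $Y=\operatorname{Re}(vv^*)$ and $X=P+tY$, with $t>0$. Then $FYF'=|\mu|^2Y$ and $\mathcal R(CY)\subseteq\mathcal Y$. So $S(X)\ge S$ has range $\mathcal Y$, and the gain $K+tFYC'S(X)^\dagger$ is optimal for $X$. Subtracting two instances of (17), as for (11), gives
$$\operatorname{Ric}(X)-P=tFYF'-t^2FYC'S(X)^\dagger CYF'\ge t(1-ct)|\mu|^2Y.$$
Here we used $YC'S(X)^\dagger CY\le YC'S^\dagger CY\le cY$. For small $t$ we obtain $\operatorname{Ric}(X)\ge X$, contradicting maximality.

*Item 2.* Take $F=\operatorname{diag}(F_s,F_c)$, and put $B_c=E_c'B_K$ and $C_c=CE_c$. By (10), $\sum_{j<k}F_c^jB_cB_c'F_c'^j\le P_{cc}$ for all $k$. Taking traces and using (18) gives $B_c=0$. Then $P_{sc}=F_s^jP_{sc}F_c'^j\to0$, so $P_{sc}=0$.

The second identity in (10) now gives $C_cP_{cc}=0$. The first gives $C_cF_c^jP_{cc}=C_cP_{cc}(F_c')^{-j}=0$ for all $j\ge0$. By C1, $(F_c,C_c)$ is observable, so $P_{cc}=0$.

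*Item 3.* Let $A_{2c}$ be the unit-circle spectral part of $A_2$. Hidden steps satisfy $z^+=Fz+B_K\omega$, and hence $E_c'z^+=F_cE_c'z$. It follows that $E_c'$ vanishes on $\mathcal S$ and on $\mathcal V_s$. Since $\mathcal X_c\subseteq\mathcal V+\mathcal S$, the map $E_c'$ induces a surjection from $\mathcal V/\mathcal V_s$ that intertwines $A_2$ with $F_c$. Thus $F_c$ is a quotient of $A_{2c}$.

Conversely, a hidden trajectory from $0$ that ends in $\mathcal V$ lies entirely in $\mathcal V$. So (6) gives $\mathcal V\cap\mathcal S\subseteq\mathcal V_s$. We may therefore define a surjection $\kappa$ on $\mathcal U$ by letting $\kappa(v+s)$ be the unit-circle component of $[v]$, for $v\in\mathcal V$ and $s\in\mathcal S$. The decomposition in the proof of Lemma 4.2 shows that $\kappa z^+=A_{2c}\kappa z$ for every hidden step from $\mathcal U$.

By (10), $PF'\xi\rightsquigarrow P\xi$ with input $B_K'\xi$. Hence $\kappa P=A_{2c}^j\kappa PF'^j$ for all $j$. By item 2, $PF'^j$ decays exponentially, so $\kappa P=0$. Now (19) gives $\kappa F=A_{2c}\kappa$ on $\mathcal U$, so $A_{2c}$ is a quotient of $F_c$. The two maps have equal dimension and are therefore similar. ∎

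**Proof of Lemma 7.** The scaling below is the one used in polynomial and trigonometric regression (Grenander and Rosenblatt, 1957).

*Coordinates.* A complex change of basis, with transposes replaced by adjoints, affects only the constants. Write $F_c=\Lambda e^N$, with $\Lambda$ diagonal and unitary and $N$ nilpotent and commuting with $\Lambda$. Choose Jordan chains $f_{l,r}$, $1\le l\le q$, $0\le r<m_l$, with $Nf_{l,r}=f_{l,r-1}$ and $Nf_{l,0}=0$.

The Hermitian form $J_c=E_c'JE_c$ is positive definite on each eigenspace of $F_c$, by C1 and $C\mathcal X_c\subseteq\mathcal Y$. We may take the vectors $f_{l,0}$ within each eigenspace to be orthonormal for this form. To do so, apply Gram–Schmidt in order of decreasing chain length. Each step rescales a chain or subtracts from it a multiple of the initial part of a chain at least as long, so the basis remains a Jordan basis.

*Scaling.* Define $\Theta_tf_{l,r}=t^rf_{l,r}$, so that $\Theta_0$ projects onto the eigenvectors. Since $\Theta_kN\Theta_{1/k}=N/k$,
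$$F_c^j=\Theta_{1/k}\Lambda^je^{jN/k}\Theta_k,\qquad W_c(k)=k\Theta_kH_k\Theta_k, \tag{20}$$
where
$$H_k=\frac1k\sum_{j=0}^{k-1}e^{jN^*/k}\Lambda^{-j}\Theta_{1/k}J_c\Theta_{1/k}\Lambda^je^{jN/k}.$$
Entries joining distinct eigenvalues tend to zero, by summation by parts. The remaining entries are Riemann sums, and $\Theta_{1/k}\to\Theta_0$. Thus
$$H_k\to H=\int_0^1e^{tN^*}\Theta_0e^{tN}\,dt.$$
The matrix $H$ is block diagonal. Its $l$th block is the Gram matrix of the functions $t^r/r!$, $0\le r<m_l$, in $L^2(0,1)$. Hence $H>0$. Item 1 follows from
$$F_c^iW_c(k)^{-1}F_c^{*j}=k^{-1}\Theta_{1/k}\Lambda^ie^{iN/k}H_k^{-1}e^{jN^*/k}\Lambda^{-j}\Theta_{1/k}.$$

*Minors.* Put $X=e^NH^{-1}$. A block of size $d$ of $X^{-1}=He^{-N}$ has entries
$$\frac1{r!\,s!}\int_0^1t^r(t-1)^s\,dt,\qquad 0\le r,s<d.$$
Its trailing submatrix $r,s\ge h$ represents, in two bases, the form $\int_0^1t^h(t-1)^hf(t)g(t)\,dt$ on real polynomials of degree less than $d-h$. This form is definite, so the submatrix is nonsingular. By Jacobi's identity for complementary minors, every leading principal minor of every block of $X$ is nonzero.

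*Item 2.* By (20),
$$F_c^iW_c(k)^{-1}W_c(j)F_c^{-j}=\frac jk\,\Theta_{1/k}\Lambda^i\Big(e^{iN/k}H_k^{-1}\Theta_{j/k}H_je^{-N}\Big)\Lambda^{-j}\Theta_j.$$
The upper bound follows from $|\Theta_j|=j^{m-1}$.

For $i=k$, consider the $(0,m-1)$ entry in a block of size $m$. Its modulus is $j^m/k$ times that of the same entry of the matrix in parentheses. As $j\to\infty$ and $j/k\to0$, this matrix tends to $X\Theta_0X^{-1}$. The limiting entry is $X_{00}(-1)^{m-1}/m!\ne0$, which proves the lower bound.

*Item 3.* With $X_k=e^NH_k^{-1}\to X$, we have
$$F_c^kW_c(k)^{-1}=k^{-1}\Lambda^k\Theta_{1/k}X_k\Theta_{1/k}.$$
Order the basis by increasing $r$. Each leading principal minor of $X$ is then a product of leading minors of its blocks, and is nonzero. For large $k$, it follows that $X_k=\mathsf L_k\mathsf U_k$ with lower and upper triangular factors converging to invertible matrices. Therefore
$$\Theta_{1/k}X_k\Theta_{1/k}=(\Theta_{1/k}\mathsf L_k\Theta_k)\,\Theta_{1/k}^2\,(\Theta_k\mathsf U_k\Theta_{1/k}).$$
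By triangularity, the two outer factors and their inverses are bounded. The singular values of $F_c^kW_c(k)^{-1}$ are thus within constant factors of those of $k^{-1}\Theta_{1/k}^2$, namely $k^{-(2r+1)}$ for $0\le r<m_l$ and $1\le l\le q$. ∎
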